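\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Strategic Classification with Unknown Externalities between Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In strategic classification with externalities, a cohort of $k$ agents responds to a classifier by playing a Nash equilibrium. The learning guarantee of Hossain, Micha, Chen and Procaccia requires the learner to know the externality. We show that it can instead be learned from past reports under a \emph{single} classifier, with no experiments and without seeing the true features of any agent who reported. We assume a known quadratic cost and gain, a smooth symmetric externality that depends only on reports, a strongly concave potential, and a separate clean sample from a regular feature distribution of full support. Under these conditions, the joint law of two reports from one cohort determines the externality. Under a coverage condition, which is automatic for constant gains, an $\varepsilon$-optimal linear classifier can then be learned from a number of cohorts that is independent of $k$, with no parametric model of the externality. This holds although each interaction has strength $1/k$ and the externality cannot be identified from the reports of an infinite population. For Lipschitz families with $q$ parameters, $O(q\log(qk/\varepsilon)/\varepsilon^2)$ cohorts of reports suffice, and $\Omega(1/\varepsilon^2)$ can be necessary however large the cohorts are. Without symmetry, learning can be impossible.
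\end{abstract}

\section{Introduction}
People who are scored by a classifier adjust what they report, and their adjustments affect one another. Hossain, Micha, Chen and Procaccia \cite{HMCP} added such externalities to strategic classification \cite{HMPW}. They showed that symmetric externalities make the agents' interaction a potential game, and that a learner can train against its equilibrium when the potential is strictly concave. Their learner computes the equilibrium that each candidate classifier would induce, so it must be given the externality function. They leave open whether the cost and the externality can be learned by observing equilibrium reports.

Consider a university that has used one admission rule for years and now wants a better one. Applicants compete for tutors, internships and places in advanced courses, and the university has no formula for this competition. Trying out rules would take a year per trial and would affect real applicants. What it has is an archive of applications, sorted by year, and a survey of unmanipulated students. It does not know what any past applicant would have looked like without manipulation.

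The archive appears to be of little use. A large cohort looks almost the same every year, so it shows the externality exerted by one crowd only. A new rule produces a different crowd. Indeed, two externalities can generate exactly the same reports in an infinite population and yet call for different classifiers. A finite cohort, however, differs from the average one by a fluctuation of order $k^{-1/2}$, and all $k$ of its members react to that fluctuation. This suggests three questions:
\begin{itemize}
\item Do the reports under one classifier determine the externality?
\item Can it be learned from a number of cohorts that stays bounded as the cohorts grow?
\item Is that enough to choose among classifiers that have never been deployed?
\end{itemize}

\subsection{Our Contributions}
We answer all three positively for externalities that depend on the agents' reports, such as the congestion externality of \cite{HMCP}. Section \ref{sec:model} gives the model, and Section \ref{sec:eq} lists our conditions: symmetry and smoothness of the externality, strong concavity of the potential, and regularity and coverage of the features. The last two require features to range over $\R^d$, whereas \cite{HMCP} works on a cube.

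Section \ref{sec:eq} proves that the joint law of two reports from the same cohort identifies the externality (Theorem \ref{thm:id}). The main step shows that the total effect of a change in the externality on a cohort's reports does not vanish as $k$ grows, even after equilibrium feedback.

Section \ref{sec:learn} contains the main results (Theorems \ref{thm:est} and \ref{thm:pac}). For a Lipschitz family with $q$ parameters, $O(q\log(qk/\varepsilon)/\varepsilon^2)$ cohorts of reports suffice to find an $\varepsilon$-optimal classifier. For the class of \emph{all} externalities that meet our conditions, $(Cd/\varepsilon)^{O(d)}$ cohorts suffice for every $k\ge2$. The constants depend only on a regularity parameter, and the classifier may be deployed on cohorts of any other size. If the gain is constant and the scale of the cost is also unknown, two classifiers suffice (Corollary \ref{cor:cost}).

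Section \ref{sec:models} gives two limits. The rate $1/\varepsilon^2$ cannot be improved for any cohort size. And symmetry, which \cite{HMCP} uses to obtain a potential, cannot be dropped, even when the equilibrium remains unique.

\subsection{Related Work}
Unknown manipulation has been studied for agents who act independently, both online \cite{Dong,CLP} and in the PAC model \cite{SBM,CMMS}. Filmus et al.\ \cite{Filmus} give general conditions for strategic learnability with individual best responses. Performative optimization \cite{JZM} and experimentation in equilibrium \cite{WX} learn responses by varying the deployed policy. Closest to us, Bracale et al.\ \cite{Bracale} use optimal transport to infer the cost of non-interacting agents from distributions before and after manipulation. Our unknown is an interaction, which the distribution of individual reports fails to reveal as $k\to\infty$.

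The difficulty is a form of Manski's reflection problem \cite{Manski}. The idea of detecting social interactions from excess variance across groups is due to Glaeser, Sacerdote and Scheinkman \cite{GSS} and Graham \cite{Graham}, whose models have a scalar interaction strength. We recover a nonlinear function of two report vectors. Nonparametric estimation of interaction kernels has been studied with observed trajectories and velocities, under a coercivity condition \cite{LZTM}. Here only the final reports are observed, and Lemma \ref{lem:coerce} proves the coercivity that we need.

Several of our tools are borrowed. The equilibrium map is the gradient of a convex function, and hence a Brenier map \cite{Brenier} on the space of cohorts. Our first estimator uses the semi-dual objective for such maps \cite{HR,DNP}, with a Poincar\'e inequality controlling its variance, and a median-of-means comparison \cite{LL}. The exchange argument in Theorem \ref{thm:id} follows Henderson's uniqueness theorem for pair potentials \cite{Henderson}. The conditional centering in Lemma \ref{lem:coerce} is in the spirit of Chatterjee \cite{Chatterjee}, and linearizing around a mean-field limit is classical \cite{BH}. Our contribution is to recover the externality, and from it the risk of every classifier, with bounds that are uniform in the cohort size.

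\section{Model}\label{sec:model}
\paragraph{Preliminaries:} An agent has features $x\in\R^d$ and a label $y\in\{-1,+1\}$, with $(x,y)\sim\D$. A \emph{cohort} consists of $k\ge2$ independent agents. A classifier $\omega\in\Omega\subset\R^d$ gives a report $a\in\R^d$ the score $\langle\omega,a\rangle$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the Euclidean norm of a whole profile in $\R^{kd}$. The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We abbreviate $\frac1{k-1}\sum_{j\ne i}$ to $\avg_{j\ne i}$.

All regularity bounds are expressed through one known number $L\ge1$. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $L$ and may change from line to line.

\paragraph{Utility and Externality:} When the reports are $A=(a_1,\dots,a_k)$, agent $i$ receives
\[
u_i=g(x_i)\langle\omega,a_i\rangle-\tfrac12|a_i-x_i|^2-\avg_{j\ne i}t(a_i,a_j).
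\]
Here $g$ is the gain, with $|g|\le L$, and $t$ is the externality. A cost $\alpha|a_i-x_i|^2$ takes this form after dividing utilities by $2\alpha$. Without externalities, agent $i$ would submit the \emph{solo report} $z_i=x_i+g(x_i)\omega$. Let $P_\omega$ be its law, and let $Z=(z_1,\dots,z_k)$.

\paragraph{Game-Theoretic Model:} The agents play a pure Nash equilibrium (PNE). For symmetric $t$, the game has the potential $\langle Z,A\rangle-\Psi_t(A)$ \cite[Theorem 1]{HMCP}, where
\[
\Psi_t(A)=\tfrac12\|A\|^2+U_t(A),\qquad U_t(A)=\frac1{k-1}\sum_{i<j}t(a_i,a_j).
\]
Under the conditions of Section \ref{sec:eq} the PNE is unique. We denote it by $A_t(Z)$.

\paragraph{Learning Problem:} The true externality $t^*$ is unknown. An incumbent classifier $\omega_0\in\Omega$ has been deployed on $n$ independent cohorts of size $k$, and we put $P=P_{\omega_0}$. The learner sees these \emph{report cohorts}, which are $n$ independent copies of $A_{t^*}(Z)$ with $Z\sim P^k$. It sees neither the features nor the labels behind them. As in \cite{HMCP}, it also has independent samples from $\D$, grouped into \emph{clean cohorts}.

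The set $\Omega$ lies in the ball of radius $L$ about the origin. The loss $\ell(y,s)\in[0,1]$ is $L$-Lipschitz in the score $s$. Future cohort sizes follow an arbitrary distribution $\mathcal K$ on $\{2,3,\dots\}$.

\begin{definition}
The risk of $\omega$ under externality $t$ is
\[
\Risk_t(\omega)=\E_{k'\sim\mathcal K}\,\E\Big[\frac1{k'}\sum_{i=1}^{k'}\ell(y_i,\langle\omega,a_i\rangle)\Big],
\]
where the $a_i$ are the equilibrium reports under $\omega$ of a cohort of size $k'$. A classifier is $\varepsilon$-optimal if its risk under $t^*$ is at most $\inf_{\omega\in\Omega}\Risk_{t^*}(\omega)+\varepsilon$.
\end{definition}

\section{Equilibrium Properties}\label{sec:eq}
We use the following conditions.
\begin{enumerate}
\item The externality is symmetric, $t(a,b)=t(b,a)$, and is $C^3$ on $\R^{2d}$. It satisfies $|\nabla t|\le L$ and $\|\nabla^2t\|_*\le L$, and $\nabla^2t$ is $L$-Lipschitz in the nuclear norm.
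\item Everywhere, $I+\nabla^2t\succeq I/L$.
\item The law $P$ has a positive $C^2$ density $p$ with $|\nabla\log p|\le L$ and $\|\nabla^2\log p\|_\op\le L$. Its mean has norm at most $L$, and it satisfies the Poincar\'e inequality $\Var_Pf\le L\int|\nabla f|^2\,dP$.
\item For every $\omega\in\Omega$, $P_\omega\le L\cdot P$ as measures.
\end{enumerate}
Let $\T$ be the class of all externalities satisfying Conditions 1 and 2. We assume $t^*\in\T$. Condition 2 is a quantitative form of the convexity condition $1'$ of \cite{HMCP}. Condition 4 says that a new classifier does not send agents where the incumbent never does. For constant gain it follows from Condition 3 after enlarging $L$, because $P_\omega$ is then a bounded translate of $P$.

For example, let the gain be constant, and add independent logistic noise to each coordinate of an \emph{arbitrary} distribution on $[0,1]^d$. Then Conditions 3 and 4 hold, with $L$ depending on $d$ and the noise level. Here we use that Poincar\'e inequalities survive bounded changes of density. We also use throughout that they pass to product measures with the same constant \cite{BGL}.

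The function $\Psi_t$ is the sum over pairs $i<j$ of $\frac12|a_i|^2+\frac12|a_j|^2+t(a_i,a_j)$, divided by $k-1$. Hence $I/L\preceq\nabla^2\Psi_t\preceq2LI$ for every $k$, and the PNE is the unique solution of $\nabla\Psi_t(A)=Z$:
\begin{equation}\label{eq:foc}
a_i+H_i(A)=z_i,\qquad H_i(A)=\avg_{j\ne i}\nabla_1t(a_i,a_j).
\end{equation}
In other words $A_t=\nabla\Psi_t^*$, where $\Psi_t^*(Z)=\max_A\{\langle Z,A\rangle-\Psi_t(A)\}$. Now let $t,t'\in\T$ and $\Delta=t'-t$, and let $A=A_t(Z)$ and $A'=A_{t'}(Z)$. Since $\nabla U_\Delta(A)=\nabla\Psi_{t'}(A)-\nabla\Psi_{t'}(A')$,
\begin{equation}\label{eq:sens}
\|A-A'\|/L\le\|\nabla U_\Delta(A)\|\le2L\|A-A'\|.
\end{equation}
We measure the distance between externalities by
\[
\rho(t,t')^2=\iint|\nabla_1t(a,b)-\nabla_1t'(a,b)|^2\,dP(a)\,dP(b).
\]

An agent feels only the average of $k-1$ interactions, and the reports being averaged are dependent. We must rule out that this dependence cancels a difference between $t$ and $t'$. The first step is to bound it.

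\begin{lemma}\label{lem:gibbs}
Assume Conditions 1--3, and let $A=A_t(Z)$ with $Z\sim P^k$. The density of $(a_1,a_2)$ relative to $P^2$ lies in $[c,C]$. So does the conditional density of $a_j$ given the other reports, relative to $P$. Changing one other report changes this conditional density by at most $C/k$.
\end{lemma}
\begin{proof}
By \eqref{eq:foc}, the density of $A$ relative to $P^k$ is $e^W$, where
\[
W(A)=\sum_l\big[\log p(a_l+H_l)-\log p(a_l)\big]+\log\det\nabla^2\Psi_t(A).
\]
Let $D_i$ denote the difference caused by an arbitrary change of $a_i$. All three claims follow from
\[
|D_iW|\le C,\qquad |D_iD_jW|\le C/k\quad(i\ne j).
\]

Each summand of the first part of $W$ is bounded, and summand $l$ changes by $O(1/k)$ when a report other than $a_l$ changes. This bounds the first difference of the sum, and also the second differences of summands $i$ and $j$. For $l\notin\{i,j\}$, the two changes add two vectors of length $O(1/k)$ to $H_l$. The bound on $\nabla^2\log p$ makes the second difference of that summand $O(1/k^2)$.

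For the determinant, interpolate bilinearly between the four Hessians obtained by changing $a_i$, $a_j$, both or neither. This gives matrices
\[
N(u,v)=I+\frac1{k-1}\sum_eT_e(u,v)\succeq I/L,\qquad u,v\in[0,1].
\]
Here $e$ ranges over pairs of agents, $T_e$ is supported on the blocks of $e$, and $\|T_e\|_*\le L$. The matrix $T_e$ depends on $u$ only if $i\in e$, and on $v$ only if $j\in e$. Put $G=N^{-1}$. Then $|\partial_u\log\det N|=|\tr(G\,\partial_uN)|\le2L^2$, which bounds the first difference. Next,
\[
\partial_u\partial_v\log\det N=\tr(G\,\partial_u\partial_vN)-\frac1{(k-1)^2}\sum_{e\ni i}\sum_{e'\ni j}\tr(G\,\partial_uT_e\,G\,\partial_vT_{e'}).
\]
The first term involves only the pair $\{i,j\}$ and is $O(1/k)$. Each trace in the double sum is at most $4L^2\|G_{ee'}\|_\op^2$ in absolute value. At most $3(k-1)$ choices of $(e,e')$ intersect, and together they contribute $O(1/k)$.

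For the remaining choices, $G_{ee'}$ consists of off-diagonal blocks. If $l\ne l'$, then $NG=I$ gives $G_{ll'}=-N_{ll}^{-1}\sum_{s\ne l}N_{ls}G_{sl'}$. The block row $(N_{ls})_{s\ne l}$ has operator norm at most $L/\sqrt{k-1}$, so $\|G_{ll'}\|_\op^2\le C/k$. These choices therefore contribute $O(1/k)$ as well.
\end{proof}

It follows that averaging over an equilibrium cohort cancels no more, up to a constant, than averaging over independent agents.

\begin{lemma}\label{lem:coerce}
Under Conditions 1--3, for all $k\ge2$, $t,t'\in\T$ and $Z\sim P^k$,
\[
c\,\rho(t,t')^2\le\E\|A_t(Z)-A_{t'}(Z)\|^2\le Ck\,\rho(t,t')^2.
\]
\end{lemma}
\begin{proof}
Let $A=A_t(Z)$, $f=\nabla_1(t'-t)$ and $V=\avg_{j\ne1}f(a_1,a_j)$. By \eqref{eq:sens} and exchangeability, the middle expression is within constant factors of $k\E|V|^2$. Jensen's inequality and Lemma \ref{lem:gibbs} give the upper bound.

For the lower bound, define
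\[
\bar f(a)=\int f(a,b)\,dP(b),\quad f^\circ=f-\bar f,\quad w(a)^2=\int|f^\circ(a,b)|^2dP(b),\quad s^2=\E\,w(a_1)^2.
\]
For $j\ge2$ let $\eta_j=f(a_1,a_j)-\E[f(a_1,a_j)\mid A_{-j}]$. Lemma \ref{lem:gibbs} gives $cs^2\le\E|\eta_j|^2\le Cs^2$. Since $\eta_j$ is orthogonal to every function of $A_{-j}$,
\[
\E\Big\langle V,\sum_{j\ge2}\eta_j\Big\rangle=\E|\eta_2|^2\ge cs^2.
\]
For distinct $i,j\ge2$, let $\tilde\eta_j$ be $\eta_j$ evaluated with $a_i$ replaced by $0$. It is orthogonal to $\eta_i$, and Lemma \ref{lem:gibbs} gives $|\eta_j-\tilde\eta_j|\le Cw(a_1)/k$. Thus $|\E\langle\eta_i,\eta_j\rangle|\le Cs^2/k$, and $\E|\sum_j\eta_j|^2\le Cks^2$. By Cauchy--Schwarz, $s^2\le Ck\E|V|^2$.

Finally, $\bar f(a_1)=V-\avg_{j\ne1}f^\circ(a_1,a_j)$, so $\E|\bar f(a_1)|^2\le2\E|V|^2+Cs^2$. Using Lemma \ref{lem:gibbs} once more,
\[
\rho(t,t')^2\le C\big(\E|\bar f(a_1)|^2+s^2\big)\le Ck\E|V|^2.\qedhere
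\]
\end{proof}

Lemma \ref{lem:coerce} compares two equilibria of the same agents, which the learner cannot do. The potential turns it into a comparison of observable distributions.

\begin{theorem}\label{thm:id}
Assume Conditions 1--3. Let $k\ge2$, $t,t'\in\T$ and $\Delta=t'-t$. If $A$ and $A'$ are report cohorts under $t$ and $t'$, then
\[
k\big(\E\,\Delta(a_1,a_2)-\E\,\Delta(a_1',a_2')\big)\ge c\,\rho(t,t')^2.
\]
In particular, the joint law of two reports from one cohort, under one classifier, determines the externality within $\T$ up to an additive constant.
\end{theorem}
\begin{proof}
Generate both cohorts from the same $Z$. Strong convexity gives
\begin{align*}
\Psi_t(A')-\Psi_t(A)-\langle Z,A'-A\rangle&\ge\|A-A'\|^2/2L,\\
\Psi_{t'}(A)-\Psi_{t'}(A')-\langle Z,A-A'\rangle&\ge\|A-A'\|^2/2L.
\end{align*}
Adding these eliminates $Z$ and leaves $U_\Delta(A)-U_\Delta(A')\ge\|A-A'\|^2/L$. Take expectations, use $\E U_\Delta(A)=\frac k2\E\Delta(a_1,a_2)$, and apply Lemma \ref{lem:coerce}. If the two laws agree, then $\rho(t,t')=0$. Since $p>0$ and $\Delta$ is symmetric, this forces $\nabla\Delta=0$.
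\end{proof}

\section{Learning and Generalization}\label{sec:learn}
We now pass from identification to finite samples. Proofs for this section are in Appendix \ref{app:learn}. First, the distance $\rho$ controls predictions under every classifier and at every cohort size.

\begin{lemma}\label{lem:transfer}
Under Conditions 1--4, for all $t,t'\in\T$, $\omega\in\Omega$, $k'\ge2$ and $Z\sim P_\omega^{k'}$,
\[
\frac1{k'}\E\|A_t(Z)-A_{t'}(Z)\|^2\le C\rho(t,t')^2.
\]
Consequently, $|\Risk_t(\omega)-\Risk_{t'}(\omega)|\le C\rho(t,t')$.
\end{lemma}

It therefore suffices to estimate $t^*$ in $\rho$. The learner selects from a finite set of candidates, which need not contain $t^*$.

\begin{theorem}\label{thm:est}
Assume Conditions 1--3. Let $k\ge2$ and $\varepsilon,\delta\in(0,\frac12)$. Let $\N\subset\T$ be finite, and put $\gamma=\min_{t\in\N}\rho(t,t^*)$. Suppose that either
\begin{enumerate}
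\item[(a)] $\gamma\le c\varepsilon/\sqrt k$ and $n\ge C\varepsilon^{-2}\log(|\N|/\delta)$, or
\item[(b)] $\gamma\le c\varepsilon^5$ and $n\ge C\varepsilon^{-4}\log(|\N|/\delta)$.
\end{enumerate}
In each case there is an estimator that uses $n$ report cohorts and $n$ clean cohorts of size $k$, and returns $\hat t\in\N$ with $\rho(\hat t,t^*)\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

The estimator for (a) compares candidates through $\Psi_t(A)+\Psi_t^*(Z)$, where $A$ is a report cohort and $Z$ comes from an unrelated clean cohort. This objective is sensitive to errors in the average externality, which all $k$ agents feel. It therefore needs candidates that are accurate to order $k^{-1/2}$. For a nonparametric class, the resulting bound grows as a power of $k$.

Part (b) avoids this by measuring the average and the fluctuations separately. For a test function $\tau\in\T$ and two independent report cohorts $A$ and $B$, define
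\[
M_\tau=\frac2kU_\tau(A),\qquad S_\tau=U_\tau(A)+U_\tau(B)-\frac1k\sum_{i,j}\tau(a_i,b_j).
\]
Thus $M_\tau$ is the average of $\tau$ over pairs within a cohort. The statistic $S_\tau$ is $k$ times the difference between the averages within and across cohorts. The next two lemmas show that $S_\tau$ has bounded variance despite this magnification, and that the two statistics together determine the externality stably.

\begin{lemma}\label{lem:limit}
Assume Conditions 1--3. For $t,\tau\in\T$ there are numbers $m_t(\tau)$ and $s_t(\tau)$, independent of $k$, such that report cohorts under $t$ satisfy
\[
\E(M_\tau-m_t(\tau))^2\le C/k,\qquad|\E S_\tau-s_t(\tau)|\le C/\sqrt k,\qquad\E S_\tau^2\le C.
\]
\end{lemma}

\begin{lemma}\label{lem:stable}
Assume Conditions 1--3, and let $\dist_\tau(t,t')=|m_t(\tau)-m_{t'}(\tau)|^{1/2}+|s_t(\tau)-s_{t'}(\tau)|$. For all $t,t'\in\T$,
\[
c\,\rho(t,t')^2\le\max_{\tau\in\{t,t'\}}\dist_\tau(t,t')\le\sup_{\tau\in\T}\dist_\tau(t,t')\le C\rho(t,t')^{1/2}.
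\]
\end{lemma}

\subsection{Minimizing Empirical Risk}
Having estimated the externality, the learner proceeds as in \cite{HMCP}. It computes equilibria of labeled clean cohorts under $\hat t$ and minimizes the resulting empirical loss.

Call $\{t_\theta:\theta\in[0,1]^q\}\subset\T$ a \emph{Lipschitz family with $q$ parameters} if $|\nabla t_\theta-\nabla t_{\theta'}|\le L\|\theta-\theta'\|_1$ everywhere.

\begin{theorem}\label{thm:pac}
Assume Conditions 1--4, and let $k\ge2$ and $\varepsilon,\delta\in(0,\frac12)$. The learner can find an $\varepsilon$-optimal classifier with probability at least $1-\delta$ from $n$ report cohorts under the single classifier $\omega_0$, where:
\begin{enumerate}
\item[(i)] $n=O\big(\varepsilon^{-2}[\,q\log(qk/\varepsilon)+\log(1/\delta)\,]\big)$ if $t^*$ lies in a known Lipschitz family with $q$ parameters;
\item[(ii)] $n=(Cd/\varepsilon)^{O(d)}\log(1/\delta)$, independently of $k$, if the learner knows only that $t^*\in\T$.
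\end{enumerate}
It also uses $n$ clean cohorts of size $k$, and $O(\varepsilon^{-2}[\,d\log(1/\varepsilon)+\log(1/\delta)\,])$ labeled clean cohorts with sizes drawn from $\mathcal K$.
\end{theorem}

After our normalization, an unknown cost parameter $\alpha$ appears as an unknown scale of the gain. The incumbent alone need not reveal it, since the gain plays no role when $\omega_0=0$. For constant gains, one more classifier does.

\begin{corollary}\label{cor:cost}
Suppose the gain is an unknown constant in $[0,L]$. Theorem \ref{thm:pac} remains valid if the learner also sees $n$ report cohorts under a second classifier $\omega_1\in\Omega$ with $|\omega_1-\omega_0|\ge1/L$.
\end{corollary}

\section{Models of Externality}\label{sec:models}
We consider three kinds of externality. The first illustrates our conditions, and the other two show the limits of learning from one classifier. Proofs are in Appendix \ref{app:models}.

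\emph{Congestion Externality:} The congestion model of \cite{HMCP} is $t(a,b)=\beta\sum_{l=1}^d\exp(-(a_l-b_l)^2)$ with $\beta\ge0$. The smallest eigenvalue attained by its Hessian is $-4\beta$. So it belongs to $\T$ whenever $\beta<\frac14$, with $L$ depending on $d$ and $\beta$.\footnote{Before normalization this is $\beta<\alpha/2$. The range stated in \cite{HMCP} is $\beta<\alpha/\sqrt2$, but the Hessian for two agents with equal reports requires the smaller one.} Theorem \ref{thm:pac}(i) lets the learner fit an unknown strength and width for each feature, within ranges that preserve Conditions 1 and 2. Part (ii) applies without knowing the shape of the function, or even that it splits over features.

\emph{Balanced Externality:} Let $t(a,b)=\theta\varphi(a)\varphi(b)$ with $\int\varphi\,dP=0$. One may think of $\varphi$ as net demand for a resource whose supply matches average demand under the incumbent. The externality then acts only through fluctuations, until a new classifier shifts demand. Larger cohorts are no substitute for more of them in this case.

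\begin{prop}\label{prop:lower}
There is an instance with $d=1$ and $|\Omega|=2$, and a one-parameter family of balanced externalities, satisfying Conditions 1--4 for an absolute constant $L$, with the following properties.
\begin{enumerate}
\item[(i)] As $k\to\infty$, the law of a report under $\omega_0$ has the same limit for all members of the family.
\item[(ii)] Let $k\ge2$ and $\varepsilon\le c$. A learner that is $\varepsilon$-optimal with probability at least $\frac23$ for every member needs $n\ge c/\varepsilon^2$ report cohorts, even if it knows $\D$.
\end{enumerate}
\end{prop}

\emph{Asymmetric Externality:} Without symmetry, the equilibrium map need not be a gradient. It can then move reports around without changing their distribution.

\begin{prop}\label{prop:asym}
In the same instance, let all cohorts have size $2$. There are two externalities that satisfy Conditions 1 and 2 except for symmetry, and always induce a unique PNE, such that report cohorts under $\omega_0$ have the same law for both. Each has a unique optimal classifier, and these classifiers differ.
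\end{prop}

\section{Discussion}
Under our conditions, an archive of reports under one classifier, together with a clean sample, determines how agents would respond to every other classifier. The information lies in which reports were submitted together, and it does not fade as cohorts grow. An institution that pools its records across years may thus discard what it needs to evaluate a change of rule.

Our results have several limitations. They do not cover externalities that depend on true features. Under the proportional externality of \cite{HMCP}, for example, everyone is truthful at $\omega_0=0$ whatever its strength, so this incumbent reveals nothing about it. We rely on exact equilibrium and on independence within a cohort, since a common shock could be mistaken for an externality. Our constants can be exponential in a polynomial of $L$, and $L$ may grow with $d$. The estimators search over a finite cover, and we make no claim of computational efficiency. It remains open to find the optimal nonparametric rate, and to determine how little experimentation suffices for externalities that depend on true features.

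\appendix
\section{Section \ref{sec:learn} Proofs}\label{app:learn}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:transfer}}]
Let $A=A_t(Z)$ and condition on $z_3,\dots,z_{k'}$. The map $(z_1,z_2)\mapsto(a_1,a_2)$ has Jacobian $(N^{-1})_{ee}$, where $N=\nabla^2\Psi_t(A)$ and $e=\{1,2\}$. This is positive definite, so the map is injective. The inverse of the Jacobian is a Schur complement of $N$ and is at most $N_{ee}$ in the semidefinite order. Its determinant is therefore at most $\exp\tr(N_{ee}-I)\le\exp(2L)$.

By Condition 4, the conditional density of $(a_1,a_2)$ is at most $Cp(z_1)p(z_2)$. Since $|z_i-a_i|\le L$, this is at most $Cp(a_1)p(a_2)$. With $\Delta=t'-t$, inequality \eqref{eq:sens} and Jensen's inequality now give
\[
\frac1{k'}\E\|A_t(Z)-A_{t'}(Z)\|^2\le L^2\,\E|\nabla_1\Delta(a_1,a_2)|^2\le C\rho(t,t')^2.
\]
The bound on risks follows because $\ell$ is Lipschitz and $|\omega|\le L$.
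\end{proof}

\paragraph{The infinite population.} We set up the objects used in Lemmas \ref{lem:limit} and \ref{lem:stable}. For $t\in\T$, the functional
\[
\mathcal E_t(f)=\tfrac12\int|f(z)-z|^2dP(z)+\tfrac12\iint t(f(z),f(z'))\,dP(z)\,dP(z')
\]
is $(1/L)$-strongly convex on $L^2(P;\R^d)$ by Condition 2. Let $\bar a=\bar a_t$ be its minimizer, and let $h(a)=\int t(a,\bar a(z))\,dP(z)$. The first-order condition is
\begin{equation}\label{eq:mf}
\bar a(z)+\nabla h(\bar a(z))=z.
\end{equation}
Since $I+\nabla^2h\succeq I/L$, we may take $\bar a$ to be the $C^2$ inverse of $\mathrm{id}+\nabla h$. Its Jacobian is $J^{-1}$, where $J(z)=J_t(z)=I+\nabla^2h(\bar a(z))$. The law of $\bar a(z)$ has density $p(a+\nabla h(a))\det(I+\nabla^2h(a))$. By Conditions 1--3, this lies between $cp(a)$ and $Cp(a)$.

For $\tau\in\T$, or a difference of two members of $\T$, define
\begin{align*}
F_t^\tau(z,z')&=\nabla_1\tau(\bar a(z),\bar a(z'))-\int\nabla_1\tau(\bar a(z),\bar a(w))\,dP(w),\\
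K_t^\tau(z,z')&=\nabla_1\nabla_2\tau(\bar a(z),\bar a(z')).
\end{align*}
We regard $J_t$ as a multiplication operator and $K_t^\tau$ as an integral operator on $L^2(P;\R^d)$. Both are self-adjoint, the latter because $\tau$ is symmetric. On $L^2(P^2;\R^d)$ they act on the first variable. We write $\|\cdot\|_2$ for $L^2$ norms, using the Frobenius norm for matrix values.

The operator $Q_t=J_t+K_t^t$ satisfies $Q_t\succeq I/L$. To see this, apply Condition 2 to the vector $(v(z),v(z'))$ at the point $(\bar a(z),\bar a(z'))$ and integrate. Define the \emph{response kernel}
\[
R_t(\cdot,z')=-Q_t^{-1}F_t^t(\cdot,z').
\]
Each $R_t(\cdot,z')$ has $L^2$ norm at most $C$, so the identity $R_t=-J_t^{-1}(F_t^t+K_t^tR_t)$ gives $|R_t|\le C$ pointwise. By linearity, $\int R_t(z,z')\,dP(z')=0$. Finally, for $R\in L^2(P^2;\R^d)$, set
\[
V_t^\tau(R)=2\langle F_t^\tau,R\rangle+\langle R,K_t^\tau R\rangle,
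\]
and define
\[
m_t(\tau)=\iint\tau(\bar a(z),\bar a(z'))\,dP(z)\,dP(z'),\qquad s_t(\tau)=V_t^\tau(R_t).
\]

\begin{proof}[\textbf{Proof of Lemma \ref{lem:limit}}]
We drop the subscript $t$. Let $\bar a_i=\bar a(z_i)$, $\bar A=(\bar a_i)_i$ and $e=A-\bar A$. Write $O_j(b)$ for a random quantity whose $L^j$ norm is at most $Cb$. We repeatedly use that an average of $k-1$ independent, centered, bounded vectors is $O_4(k^{-1/2})$, in any dimension.

\emph{Step 1: $e_i=O_4(k^{-1/2})$.} By \eqref{eq:mf}, the residual $\xi=\nabla\Psi_t(\bar A)-Z$ has components
\[
\xi_i=\avg_{j\ne i}F^t(z_i,z_j)=O_4(k^{-1/2}).
\]
Let $N$ be the average of $\nabla^2\Psi_t$ along the segment from $\bar A$ to $A$. Then $Ne=-\xi$, so $\|e\|\le L\|\xi\|=O_4(1)$. The off-diagonal blocks of $N$ have norm at most $L/(k-1)$. Block row $i$ therefore gives $|e_i|\le C(|\xi_i|+\|e\|/\sqrt k)$.

\emph{Step 2: $e_i=r_i+O_2(1/k)$, where $r_i=\avg_{j\ne i}R(z_i,z_j)$.} We have $r_i=O_4(k^{-1/2})$. By Taylor's theorem, component $i$ of $\nabla\Psi_t(\bar A+r)-Z$ equals
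\[
\xi_i+\Big(I+\avg_{j\ne i}\nabla_1^2t(\bar a_i,\bar a_j)\Big)r_i+\avg_{j\ne i}K^t(z_i,z_j)r_j+O_2(1/k).
\]
The matrix in parentheses is $J(z_i)+O_4(k^{-1/2})$. The third term is
\[
\frac1{(k-1)^2}\sum_{j\ne i}\sum_{l\ne j}K^t(z_i,z_j)R(z_j,z_l).
\]
The summands with $l=i$ contribute $O(1/k)$. From each other summand subtract $(K^tR)(z_i,z_l)$. The result is centered in $z_j$ and in $z_l$ separately, so summands with different sets $\{j,l\}$ become orthogonal. Hence the third term is $\avg_{l\ne i}(K^tR)(z_i,z_l)+O_2(1/k)$.

Component $i$ is thus $\avg_{l\ne i}(F^t+QR)(z_i,z_l)+O_2(1/k)$, and $F^t+QR=0$. Strong convexity gives $\E\|e-r\|^2\le C/k$, and exchangeability finishes the step.

\emph{Step 3: second moments.} The function $\tau(\bar a(z),\bar a(z'))$ is $C$-Lipschitz, so its variance is at most $C$ by the Poincar\'e inequality. Hence $\frac2kU_\tau(\bar A)$ has mean $m_t(\tau)$ and variance $O(1/k)$. By Step 1 it differs from $M_\tau$ by $O_2(k^{-1/2})$. This proves the first claim.

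Define $\bar B=(\bar b_j)_j$ for the second cohort in the same way as $\bar A$. As a function of $(A,B)$, the statistic $S_\tau$ has a Hessian of operator norm at most $2L$. Its gradient in $a_i$ at $(\bar A,\bar B)$ is
\[
\avg_{j\ne i}\nabla_1\tau(\bar a_i,\bar a_j)-\frac1k\sum_j\nabla_1\tau(\bar a_i,\bar b_j)=O_4(k^{-1/2}),
\]
and likewise in $b_i$. The whole gradient is therefore $O_4(1)$, and Step 1 gives $S_\tau(A,B)=S_\tau(\bar A,\bar B)+O_2(1)$.

Adding a function $\varphi(a)+\varphi(b)$ to $\tau(a,b)$ leaves $S_\tau$ unchanged. So in $S_\tau(\bar A,\bar B)$ we may center $\tau$ in each argument. This leaves $O(k^2)$ orthogonal terms, each of $L^2$ norm $O(1/k)$. Thus $\E S_\tau^2\le C$.

\emph{Step 4: the mean.} We have $\E S_\tau=k\,\E[\tau(a_1,a_2)-\tau(a_1,b_1)]$. Expand the two terms to second order around $(\bar a_1,\bar a_2)$ and $(\bar a_1,\bar b_1)$. The remainders have mean $O(k^{-3/2})$, and the terms of order zero cancel in expectation. By exchangeability of agents $2,\dots,k$ and Step 2, the terms linear in $e_1$ contribute
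\[
\E\langle F^\tau(z_1,z_2),e_1\rangle=\E\Big\langle\avg_{j\ne1}F^\tau(z_1,z_j),e_1\Big\rangle=\frac{\langle F^\tau,R\rangle}{k-1}+O(k^{-3/2}).
\]
The same averaging turns the terms quadratic in $e_1$ into $\E[e_1^\top Xe_1]$ for a matrix $X=O_4(k^{-1/2})$. They contribute $O(k^{-3/2})$. The terms involving only the second argument contribute the same amounts, by symmetry.

In the mixed terms, replacing each $e$ by the corresponding $r$ costs $O(k^{-3/2})$. Across cohorts the mean is then zero, because $\E[r_1\mid z_1]=0$. Within a cohort, only the products of $R(z_1,z_j)$ and $R(z_2,z_l)$ with $j=l\ge3$ or $(j,l)=(2,1)$ survive. Hence
\[
\E\big[r_1^\top K^\tau(z_1,z_2)r_2\big]=\frac{k-2}{(k-1)^2}\langle R,K^\tau R\rangle+O(k^{-2}).
\]
Summing and multiplying by $k$ gives $\E S_\tau=V^\tau(R)+O(k^{-1/2})$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:stable}}]
Write $\bar a,J,Q,R$ for the objects attached to $t$, and $\bar a',J',Q',R'$ for those attached to $t'$. Let $\Delta=t'-t$, $\rho=\rho(t,t')$ and $\kappa=\|\bar a-\bar a'\|_2$. Both $\rho$ and $\kappa$ are at most $2L$.

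\emph{Step 1: preliminary estimates.} For $\tau\in\T$, Condition 1 gives
\begin{equation}\label{eq:move}
\|F_t^\tau-F_{t'}^\tau\|_2+\|K_t^\tau-K_{t'}^\tau\|_2+|m_t(\tau)-m_{t'}(\tau)|\le C\kappa.
\end{equation}
Next, let $u$ be a bounded $C^2$ vector field with symmetric Jacobian, such that $\|\nabla u\|_\op\le C$ and $|\nabla\dv u|\le C$. Its Laplacian is $\nabla\dv u$, so integration by parts gives
\[
\int\|\nabla u\|_F^2\,dP=-\int\big\langle u,\nabla\dv u+(\nabla u)\nabla\log p\big\rangle\,dP\le C\|u\|_2.
\]
A cutoff argument shows that there are no boundary terms, since all factors other than $p$ are bounded. This applies to $u=\bar a-\bar a'$, because $J$ and $J'$ are Lipschitz in the nuclear norm. It also applies to $u=\nabla\Delta$ with the measure $P^2$. As $J-J'=J(J'^{-1}-J^{-1})J'$, we obtain
\begin{equation}\label{eq:interp}
\|J-J'\|_2^2\le C\kappa,\qquad\|K_t^\Delta\|_2^2\le C\rho.
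\end{equation}

\emph{Step 2: the upper bound.} The gradient of $\mathcal E_{t'}$ at $\bar a$ is $\int\nabla_1\Delta(\bar a(\cdot),\bar a(w))\,dP(w)$, which has norm at most $C\rho$. So $\kappa\le C\rho$. Also $\|F_t^\Delta\|_2\le C\rho$, and
\[
R-R'=Q'^{-1}\big[(Q'-Q)R+F_{t'}^{t'}-F_t^t\big].
\]
Since $R$ is bounded, \eqref{eq:move} and \eqref{eq:interp} give $\|R-R'\|_2\le C\sqrt\rho$. Using \eqref{eq:move} again, $\dist_\tau(t,t')\le C\sqrt\rho$ for every $\tau\in\T$.

\emph{Step 3: the statistics determine the response.} Let $\eta=\max_{\tau\in\{t,t'\}}\dist_\tau(t,t')$. Adding the strong convexity inequalities for $\mathcal E_t$ and $\mathcal E_{t'}$, as in Theorem \ref{thm:id}, gives
\[
\kappa^2/L\le\tfrac12\big(m_t(\Delta)-m_{t'}(\Delta)\big)\le\eta^2.
\]
Hence $\kappa\le C\eta$.

We now repeat this argument for the fluctuations. The kernel $R$ minimizes $X\mapsto\langle X,JX\rangle+V_t^t(X)$, whose quadratic part is $Q\succeq I/L$. The same holds for $R'$ and $t'$. Adding the two inequalities,
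\begin{align*}
\tfrac2L\|R-R'\|_2^2\le{}&\big\langle R-R',(J'-J)(R+R')\big\rangle\\
&+\big[V_t^t(R')-s_t(t)\big]+\big[V_{t'}^{t'}(R)-s_{t'}(t')\big].
\end{align*}
By \eqref{eq:move}, $V_t^t(R')=s_{t'}(t)+O(\kappa)$ and $V_{t'}^{t'}(R)=s_t(t')+O(\kappa)$. So both brackets are $O(\eta)$. By \eqref{eq:interp}, the first term is at most $C\sqrt\kappa\,\|R-R'\|_2$. It follows that $\|R-R'\|_2^2\le C\eta$.

\emph{Step 4: the response determines the externality.} Subtract $F_t^t+QR=0$ from $F_{t'}^{t'}+Q'R'=0$. By \eqref{eq:move}, \eqref{eq:interp} and Step 3, the function
\[
\psi=F_t^\Delta+K_t^\Delta R\qquad\text{satisfies}\qquad\|\psi\|_2^2\le C\eta.
\]
It remains to recover $F_t^\Delta$ from $\psi$. The Jacobian of $F_t^\tau(z,z')$ in $z'$ is $K_t^\tau(z,z')J(z')^{-1}$. Differentiating $R=-Q^{-1}F_t^t$ in $z'$, we find that $\psi$ has a bounded Jacobian $\nabla_2\psi$, and that the integral operator with this kernel is
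\[
K_t^\Delta J^{-1}-K_t^\Delta Q^{-1}K_t^tJ^{-1}=K_t^\Delta Q^{-1}(Q-K_t^t)J^{-1}=K_t^\Delta Q^{-1}.
\]
This operator maps $F_t^t$ to $-K_t^\Delta R$. Therefore
\begin{align*}
F_t^\Delta(z,z')&=\psi(z,z')+\int\nabla_2\psi(z,w)F_t^t(w,z')\,dP(w)\\
&=\psi(z,z')-\int\psi(z,w)\big[\dv_wF_t^t(w,z')+\langle F_t^t(w,z'),\nabla\log p(w)\rangle\big]\,dP(w).
\end{align*}
The bracket is bounded by Conditions 1--3, so $\|F_t^\Delta\|_2^2\le C\|\psi\|_2^2\le C\eta$.

Finally, \eqref{eq:mf} for $t$ and for $t'$ shows that $\int\nabla_1\Delta(\bar a(\cdot),\bar a(w))\,dP(w)$ has norm $O(\kappa)$. Hence
\[
\iint|\nabla_1\Delta(\bar a(z),\bar a(z'))|^2\,dP(z)\,dP(z')\le C(\eta+\kappa^2)\le C\eta.
\]
The density of $\bar a(z)$ is at least $cp$, so $\rho^2\le C\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:est}}]
We use the median-of-means estimator \cite{LM}. Given $\delta'\le\frac12$ and $n\ge C\log(1/\delta')$ independent copies of a variable with variance $v^2$, it estimates the mean to within $Cv\sqrt{\log(1/\delta')/n}$ with probability at least $1-\delta'$. Put $\lambda=\sqrt{\log(|\N|/\delta)/n}$. We form $O(|\N|^2)$ estimates, so with probability at least $1-\delta$ each has error at most $C\lambda$ times the corresponding standard deviation. We work on this event. Fix $t_0\in\N$ with $\rho(t_0,t^*)=\gamma$.

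\emph{Part (a).} Pair each report cohort $A=A_{t^*}(Z')$ with the solo reports $Z$, under $\omega_0$, of an independent clean cohort. The learner can compute $Y_t=\Psi_t(A)+\Psi_t^*(Z)$ for each $t\in\N$. We have
\[
Y_t-Y_{t^*}=U_{t-t^*}(A_{t^*}(Z'))+\Psi_t^*(Z)-\Psi_{t^*}^*(Z).
\]
Let $\mu_t$ be its mean, and let $v_t^2=\E\|A_t(Z)-A_{t^*}(Z)\|^2$. Since $Z$ and $Z'$ have the same law,
\[
\mu_t=\E\big[\Psi_t(A_{t^*}(Z))-\langle Z,A_{t^*}(Z)\rangle+\Psi_t^*(Z)\big].
\]
The integrand is the amount by which $A_{t^*}(Z)$ fails to minimize $\Psi_t-\langle Z,\cdot\rangle$. Thus $cv_t^2\le\mu_t\le Cv_t^2$.

The gradient of $Y_t-Y_{t^*}$ in $Z$ is $A_t(Z)-A_{t^*}(Z)$. By \eqref{eq:sens}, its gradient in $Z'$ has norm at most $C\|A_t(Z')-A_{t^*}(Z')\|$. The Poincar\'e inequality gives $\Var(Y_t-Y_{t^*})\le Cv_t^2$.

Let $D(t,t')$ be the estimate of $\E[Y_t-Y_{t'}]$, so that
\[
|D(t,t')-(\mu_t-\mu_{t'})|\le C\lambda(v_t+v_{t'}).
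\]
Return a $\hat t\in\N$ minimizing $\max_{t'\in\N}D(t,t')$. Put $\zeta=\lambda+v_{t_0}$. For every $t'\in\N$,
\[
D(t_0,t')\le C\zeta^2+C\zeta v_{t'}-cv_{t'}^2\le C\zeta^2.
\]
Hence $D(\hat t,t_0)\le C\zeta^2$, which gives $cv_{\hat t}^2\le C\zeta^2+C\zeta v_{\hat t}$ and so $v_{\hat t}\le C\zeta$. Both sides of Lemma \ref{lem:coerce} now yield
\[
\rho(\hat t,t^*)\le C(\lambda+\sqrt k\,\gamma).
\]
This is at most $\varepsilon$ under (a).

\emph{Part (b).} Let $k_0=(C_0/\varepsilon)^8$, where $C_0$ is a large constant. If $k\le k_0$, then (b) implies (a) once its constants are chosen suitably, and we use the estimator above.

If $k>k_0$, split the report cohorts into pairs. For each $\tau\in\N$, let $\hat m(\tau)$ and $\hat s(\tau)$ be the estimates of $\E M_\tau$ and $\E S_\tau$. For each $t\in\N$, compute the equilibria of the clean cohorts under $t$ and $\omega_0$, and obtain $\hat m_t(\tau)$ and $\hat s_t(\tau)$ from them in the same way. Return a $\hat t\in\N$ minimizing
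\[
\max_{\tau\in\N}\Big(|\hat m_t(\tau)-\hat m(\tau)|^{1/2}+|\hat s_t(\tau)-\hat s(\tau)|\Big).
\]
By Lemma \ref{lem:limit}, this criterion is within $C(\lambda+k^{-1/4})$ of $\max_{\tau\in\N}\dist_\tau(t,t^*)$. Each $\dist_\tau$ obeys the triangle inequality, so the upper bound of Lemma \ref{lem:stable} gives
\[
\max_{\tau\in\N}\dist_\tau(\hat t,t_0)\le C(\lambda+k^{-1/4}+\sqrt\gamma).
\]
Both $\hat t$ and $t_0$ belong to $\N$, so the lower bound of that lemma applies. We get
\[
\rho(\hat t,t^*)\le\gamma+C(\lambda+k^{-1/4}+\sqrt\gamma)^{1/2}\le\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:pac}}]
We first construct a set $\N$ that approximates every possible $t^*$ to within a given $\gamma<\frac12$. In case (i), a grid of parameters gives $\log|\N|\le q\log(Cq/\gamma)$. We take $\gamma=c\varepsilon/\sqrt k$ and use Theorem \ref{thm:est}(a).

In case (ii), Condition 3 and Markov's inequality show that the ball of radius $C\sqrt d/\gamma$ about the origin has $P$-measure at least $1-c\gamma^2$. The functions $\nabla_1t$ are bounded and Lipschitz. Round their values to accuracy $c\gamma$ on a $c\gamma$-net of the product of two such balls, and keep one member of $\T$ for each pattern that occurs. Two externalities with the same pattern are within $\gamma$ in $\rho$, and $\log|\N|\le(Cd/\gamma)^{O(d)}$. This construction does not require knowing $P$. We take $\gamma=c\varepsilon^5$ and use Theorem \ref{thm:est}(b).

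In either case, with probability at least $1-\delta/2$ we obtain $\rho(\hat t,t^*)\le c\varepsilon$. By Lemma \ref{lem:transfer}, $|\Risk_{\hat t}-\Risk_{t^*}|\le\varepsilon/5$ on $\Omega$.

Next, $\Risk_t$ is $C$-Lipschitz in $\omega$. Indeed, $A_t$ is $L$-Lipschitz, so changing $\omega$ to $\omega'$ moves the reports by at most $L^2|\omega-\omega'|$ on average. Also $\E|\langle\omega-\omega',a_i\rangle|\le C|\omega-\omega'|$, because $a_i$ is within $C$ of a variable with law $P$, whose one-dimensional projections have bounded second moments.

Take a $c\varepsilon$-net of $\Omega$ of size at most $(C/\varepsilon)^d$, fine enough to contain an $\varepsilon/5$-optimal classifier. Return the point of the net with the least empirical loss under $\hat t$ on fresh labeled clean cohorts. By Hoeffding's inequality, with probability at least $1-\delta/2$ all these empirical losses are within $\varepsilon/5$ of $\Risk_{\hat t}$. The returned classifier is then $\varepsilon$-optimal.
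\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:cost}}]
Let $g$ be the unknown gain, and put $\tilde t(a,b)=t^*(a,b)-g\langle\omega_0,a+b\rangle$. By \eqref{eq:foc}, the equilibrium under $\omega$ is the same as with externality $\tilde t$ and solo reports $x_i+g(\omega-\omega_0)$. Under $\omega_0$ these solo reports do not involve $g$. Conditions 1--4 still hold with a larger $L$, and in case (i) the family gains one parameter. So Theorem \ref{thm:est} estimates $\tilde t$ to within $\varepsilon$.

Let $u=\omega_1-\omega_0$. For $g'\in[0,L]$, let $f(g')$ be the mean of $\frac1k\sum_i\langle u,a_i\rangle$ under $\tilde t$ when the solo reports are $x_i+g'u$. The bounds on $\nabla^2\Psi_{\tilde t}$ give $c\le f'\le C$. The statistic has variance at most $C$ by the Poincar\'e inequality. Median-of-means therefore estimates $f(g)$ to within $O(\varepsilon)$ from the cohorts under $\omega_1$.

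By Lemma \ref{lem:transfer}, whose proof applies to any bounded translate of the law of $x$, simulation on clean cohorts with the estimated externality gives $f$ to within $O(\varepsilon)$ on an $\varepsilon$-grid. The best match $\hat g$ satisfies $|\hat g-g|=O(\varepsilon)$. The risk is Lipschitz in the gain, so the estimated model predicts all risks to within $O(\varepsilon)$. Conclude as in Theorem \ref{thm:pac}, rescaling $\varepsilon$ and $\delta$ by constants.
\end{proof}

\section{Section \ref{sec:models} Proofs}\label{app:models}
Both propositions use the following instance. Let $\sigma(s)=1/(1+e^{-s})$ and $\ell(y,s)=\sigma(-ys)$. Take $d=1$, $g=1$, $\Omega=\{0,1\}$ and $\omega_0=0$. The feature has density $p(x)=\sigma'(x+1)$. The label is independent of it and equals $-1$ with probability $\frac34$. Conditions 3 and 4 hold for an absolute constant $L$.

Under $\omega=1$ the solo report is standard logistic, so $\E\sigma(z)=\frac12$. For any externality,
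\begin{equation}\label{eq:gap}
\Risk_t(1)-\Risk_t(0)=\tfrac12\E\big[\sigma(a_1)-\sigma(z_1)\big],
\end{equation}
where the expectation is under $\omega=1$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lower}}]
Let $\varphi(a)=\tanh(a+1)$, so that $\int\varphi\,dP=0$. Let $t_\theta(a,b)=\theta\varphi(a)\varphi(b)$, with $|\theta|$ at most a small absolute constant. These externalities belong to $\T$. The identity map solves \eqref{eq:mf} for every $\theta$. By Step 1 in the proof of Lemma \ref{lem:limit}, the law of a report tends to $P$. This proves (i).

Under $\omega=1$, equation \eqref{eq:foc} gives $a_1=z_1-\theta\varphi'(z_1)\avg_{j\ne1}\varphi(z_j)+O(\theta^2)$, uniformly in the cohort size. By \eqref{eq:gap},
\[
\Risk_{t_\theta}(1)-\Risk_{t_\theta}(0)=-b\theta+O(\theta^2),\qquad b=\tfrac12\,\E[\sigma'(z)\varphi'(z)]\;\E\varphi(z)>0,
\]
where $z$ is standard logistic. Put $\theta=4\varepsilon/b$. For small $\varepsilon$, an $\varepsilon$-optimal learner must distinguish $t_\theta$ from $t_{-\theta}$.

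Let $\pi_\theta$ be the law of a report cohort under $t_\theta$, and let $U=U_{t_\theta}$. Its log-density $W$ relative to $P^k$ is given in Lemma \ref{lem:gibbs}. Taylor's theorem yields
\[
W\ge\sum_i\big[(\log p)'(a_i)\,\partial_iU+\partial_i^2U\big]-C\big(\|\nabla U\|^2+\|\nabla^2U\|_F^2\big).
\]
Under $P^k$ the sum has mean zero, by integration by parts. Since $\varphi$ is centered, $\partial_iU$ and $\partial_i^2U$ have second moments $O(\theta^2/k)$. Also $\partial_i\partial_jU=O(|\theta|/k)$ for $i\ne j$. Hence
\[
\mathrm{KL}(P^k\,\|\,\pi_\theta)=-\E_{P^k}W\le C\theta^2
\]
for every $k$, and likewise for $-\theta$. By Pinsker's inequality and the triangle inequality, $\pi_\theta^n$ and $\pi_{-\theta}^n$ are within $C\varepsilon\sqrt n$ in total variation. Success with probability $\frac23$ in both cases requires distance at least $\frac13$, which proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:asym}}]
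Let $\chi$ be a smooth function with compact support in $\{a_1>a_2\}$. On this half-plane define the vector field
\[
w=\frac{(\partial_2\chi,\,-\partial_1\chi)}{p(a_1)p(a_2)},
\]
and extend it to the other half by reflection in the diagonal. Its flow $\Theta_\theta$ preserves $P^2$ and commutes with exchanging the two coordinates. We can therefore write
\[
\Theta_{-\theta}(a_1,a_2)=\big(a_1+f_\theta(a_1,a_2),\ a_2+f_\theta(a_2,a_1)\big),
\]
where $f_\theta$ is smooth and compactly supported.

Set $t_\theta(a,b)=\int_0^af_\theta(s,b)\,ds$. Its derivatives up to order three tend to zero uniformly as $\theta\to0$. For small $|\theta|$, the bounds in Conditions 1 and 2 hold, and each agent's utility is strictly concave in her own report. The first-order conditions read $\Theta_{-\theta}(A)=Z$, so the unique PNE is $\Theta_\theta(Z)$. Under $\omega_0$ it has law $P^2$ for every such $\theta$.

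Under $\omega=1$, let $\Lambda$ be the density of $Z$ relative to $P^2$, and let $G(A)=\sigma(a_1)+\sigma(a_2)$. Integration by parts gives
\[
\frac{d}{d\theta}\,\E\,G(\Theta_\theta(Z))\Big|_{\theta=0}=2\int\chi\,(\partial_1\Lambda\,\partial_2G-\partial_2\Lambda\,\partial_1G)\,da_1\,da_2.
\]
Since $(\log\sigma')'=1-2\sigma$, the expression in parentheses equals
\[
2\Lambda\,\sigma'(a_1)\sigma'(a_2)\big(\phi(a_1)-\phi(a_2)\big),\qquad\phi(a)=\frac{\sigma(a+1)-\sigma(a)}{\sigma'(a)}.
\]
The function $\phi$ tends to $e-1$ at $-\infty$ and to $1-1/e$ at $+\infty$, so it is not constant. We can thus choose $\chi$ to make the derivative nonzero. By \eqref{eq:gap}, for small $\theta>0$ the difference $\Risk_t(1)-\Risk_t(0)$ is nonzero and has opposite signs for $t=t_\theta$ and $t=t_{-\theta}$.
\end{proof}

\end{document}
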